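\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Outcome potentials for finite two-person games\\ with tight game forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Gurvich (1975), a finite two-person game form $g$ has a Nash equilibrium (NE) in pure strategies for all payoffs $u$ and $w$ if and only if it is tight. We prove that tightness is also equivalent to the existence of a potential on the outcomes. If $g$ is tight, then for all $u$ and $w$ there is one function $\varphi$ such that \emph{every} essential outcome is a NE outcome of the game $(g;u-\varphi,w-\varphi)$. Here an outcome is essential if it lies in the support of a minimal strategy. We give a formula for $\varphi$. A potential whose domain contains any given minimal supports can be computed with polynomially many calls to an oracle for $\pm 1$ games.

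Since potentials can be added, we obtain pure NE for any number of players who play tight game forms in pairs, on an arbitrary network, with additive payoffs and an interaction of exact potential type. Any joint constraint that some vector of essential outcomes satisfies may be imposed.

For game forms in which all strategies are minimal, we show that tightness is equivalent to weak acyclicity. With $p$ outcomes, a NE is reached from every situation by at most $2p+2$ best responses, and by at most $p^2+p+2$ under a tie-breaking rule that knows neither payoff. Without minimality, recognizing weakly acyclic game forms is coNP-complete, even among the tight ones.
\end{abstract}

\begin{keyword}
Nash equilibrium \sep game form \sep tightness \sep potential \sep dual hypergraphs \sep weak acyclicity \sep stable matching \sep veto voting.

AMS subjects: 91A05, 91A14, 91A68, 06E30
\end{keyword}
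\end{frontmatter}

\section{Introduction}
\label{sI}
We begin with an informal account of the results; the definitions follow in Sections \ref{sD} and \ref{sT}.

A two-person game form $g$ is a table of outcomes. It becomes a game $(g;u,w)$ once the players, Alice and Bob, attach payoffs $u$ and $w$ to the outcomes. The form is \emph{tight} if, however the outcomes are divided into wins of Alice and wins of Bob, one of them has a winning strategy. Tightness guarantees saddle points in all zero-sum games \cite{EF70}. Gurvich \cite{Gur75,Gur89} discovered that it guarantees a pure NE for arbitrary payoffs too. Other proofs can be found in \cite{BG03,GK18}. Le Roux \cite{LR14} and Gurvich and Naumova \cite{GN23} obtained a NE from a lexicographically optimal strategy of one player. Their construction runs in polynomial time even if $g$ is exponentially large and is given by an oracle solving win-lose games.

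The other classical source of pure equilibria is a \emph{potential} \cite{Ros73,MS96}. It gives much more than existence. Potential games can be added to one another, they keep their equilibria under joint constraints, and the players can find an equilibrium by successive improvements. At first sight, tight game forms have nothing of this kind. They often have improvement cycles: the only forms without such cycles are those in which every $2\times 2$ subform is tight \cite{BGMP10}; see also \cite{LR14b}. Moreover, two tight forms played side by side need not make a tight form.

We show that a potential nevertheless exists, and that it lives on the outcomes. Call an outcome \emph{essential} if some minimal strategy can lead to it. For every game with a tight form we construct a function $\varphi$ and, for each essential outcome, one situation realizing it, such that no deviation from this situation gains more than the increase of $\varphi$ (Theorem \ref{t-main}). Taking a maximum of $\varphi$ gives Gurvich's theorem. Up to a constant,
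\[
2\varphi = u + w - \dist ,
\]
where $\dist$ is a distance in a tree built from the zero-sum game with payoff $u-w$. The tree may be exponentially large, but a polynomial part of it already carries a potential, and the oracle of \cite{GN23} finds such a part (Theorem \ref{t-alg}).

For three or more players, tightness does not imply the existence of a NE \cite{Gur75,Gur89}. The potential gives an $n$-person theorem of another kind. Let pairs of players, forming any network, play tight game forms. Let their payoffs add up, and let the outcomes interact as in an exact potential game. Then a pure NE exists, also under any joint constraint that can be met by essential outcomes (Theorem \ref{t-net}). This statement contains the existence theorems of both Gurvich and Rosenthal. It also provides stable solutions for the matching games of Garrido-Lucero and Laraki \cite{GL20} when the couples play tight forms all of whose outcomes are essential.

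Then we turn to dynamics. Kukushkin \cite{Kuk02,Kuk11} showed that in game trees, and in certain voting procedures, improvements cannot cycle if the players change their strategies economically; see also \cite{AGH10,LRP20}. Le Roux \cite[Section 5]{LR14b} asked which game forms, even two-person ones, always give \emph{weakly acyclic} games, in which a NE can be reached by improvements from every situation. For two-person forms in which all strategies are minimal, the answer is: exactly the tight ones. In this case best responses reach a NE in linearly many moves, and in quadratically many under a rule that knows neither payoff (Theorems \ref{t-dyn} and \ref{t-rule}). For arbitrary two-person forms the recognition problem is coNP-complete (Theorem \ref{t-hard}).

The last section applies these results to the four types of oracles studied in \cite{GN23}.

\section{Basic definitions}
\label{sD}
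\subsection{Game forms and games}
We follow the notation of \cite{GN23}. All sets are finite and all strategies are pure. A \emph{game form} is a surjective mapping $g: X\times Y\to\Omega$, where $X$ and $Y$ are the non-empty sets of strategies of Alice and Bob and $\Omega$ is the set of outcomes. We set $p=|\Omega|$. A pair $(x,y)\in X\times Y$ is a \emph{situation}. The \emph{supports} of $x$ and $y$ are
\[
g(x)=\{g(x,y')\mid y'\in Y\}, \qquad g(y)=\{g(x',y)\mid x'\in X\}.
\]
Thus, in situation $(x,y)$, Alice can deviate to the outcomes of $g(y)$ and Bob to those of $g(x)$. The situation is \emph{simple} if $g(x)\cap g(y)=\{g(x,y)\}$.

A strategy is \emph{minimal} if no strategy of the same player has a strictly smaller support with respect to inclusion. Denote by $\cA$ and $\cB$ the families of supports of the minimal strategies of Alice and Bob. These are hypergraphs on $\Omega$, and we call their members \emph{edges}. An outcome is \emph{essential} if it belongs to an edge. The set of essential outcomes is denoted by $\Omega^*$. The game form is \emph{reduced} if all its strategies are minimal; in this case $\Omega^*=\Omega$. Distinct strategies of a reduced form may have equal supports.

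A \emph{game} $(g;u,w)$ is given by payoffs $u,w:\Omega\to\mathbb{R}$, maximized by Alice and Bob, respectively. A situation $(x,y)$ with outcome $\omega$ is a NE if $u(z)\le u(\omega)$ for all $z\in g(y)$ and $w(z)\le w(\omega)$ for all $z\in g(x)$. The form $g$ is \emph{Nash-solvable} if all its games have a NE. In a \emph{$\pm1$ game}, $u=-w$ and $u$ takes only the values $\pm 1$.

\subsection{Tight game forms and dual hypergraphs}
Call a set $S\subseteq\Omega$ \emph{A-winning} if it contains an edge of $\cA$ and \emph{B-winning} if it contains an edge of $\cB$. An A-winning set and a B-winning set always intersect, because $g(x,y)\in g(x)\cap g(y)$. The form $g$ is \emph{tight}, and the hypergraphs $\cA$ and $\cB$ are \emph{dual}, if
\begin{equation}
\label{e-tight}
\text{for every } S\subseteq\Omega, \text{ either } S \text{ is A-winning or } \Omega\setminus S \text{ is B-winning.}
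\end{equation}
Dual hypergraphs have the following well-known property:
\begin{equation}
\label{e-simple}
\text{if } \omega\in A\in\cA, \text{ then } A\cap B=\{\omega\} \text{ for some } B\in\cB .
\end{equation}
To see this, apply \eqref{e-tight} to $A\setminus\{\omega\}$. The same holds with $\cA$ and $\cB$ exchanged. Hence the edges of either hypergraph cover $\Omega^*$.

\subsection{Outcome potentials}
An \emph{outcome potential} of a game $(g;u,w)$ is a function $\varphi: D\to\mathbb{R}$ on a non-empty set $D\subseteq\Omega$ with the following property. For every $\omega\in D$ there is a situation $(x_\omega,y_\omega)$ with outcome $\omega$ such that $g(x_\omega)\cup g(y_\omega)\subseteq D$ and
\begin{equation}
\label{e-pot}
\begin{aligned}
u(z)-u(\omega)&\le\varphi(z)-\varphi(\omega) &&\text{for all } z\in g(y_\omega),\\
w(z)-w(\omega)&\le\varphi(z)-\varphi(\omega) &&\text{for all } z\in g(x_\omega).
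\end{aligned}
\end{equation}
We call $(x_\omega,y_\omega)$ the \emph{supporting situation} of $\omega$. If $\varphi$ is extended to $\Omega$ in any way, then \eqref{e-pot} says that all supporting situations are NE of the single game $(g;u-\varphi,w-\varphi)$.

\begin{remark}
If $g$ is injective, then necessarily $D=\Omega$ and every situation is supporting. Applying \eqref{e-pot} to a deviation and to its reverse, we get equalities. So in this case an outcome potential is precisely an exact potential of Monderer and Shapley \cite{MS96}. In general the notion is weaker, since only one situation per outcome is tested.
\end{remark}

\section{Tightness and potentials}
\label{sT}
Our main result is the following. The equivalence of (i) and (ii) is Gurvich's theorem \cite{Gur75,Gur89}; our proof does not use it.

\begin{theorem}
\label{t-main}
For a finite two-person game form $g$, the following are equivalent:
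\begin{enumerate}[(i)]
\item $g$ is tight;
\item $g$ is Nash-solvable;
\item every game $(g;u,w)$ has an outcome potential;
\item every game $(g;u,w)$ has an outcome potential with domain $\Omega^*$ whose supporting situations are simple and consist of minimal strategies.
\end{enumerate}
\end{theorem}

Three implications take a line each. Clearly, (iv) implies (iii). If $\omega$ maximizes an outcome potential, then $(x_\omega,y_\omega)$ is a NE by \eqref{e-pot}, so (iii) implies (ii). To derive (i) from (ii), take a NE $(x,y)$ of the $\pm1$ game in which Alice wins on $S$. If its outcome is in $S$, then $g(x)\subseteq S$, since Bob cannot improve. Otherwise $g(y)\subseteq\Omega\setminus S$.

The remaining implication, from (i) to (iv), is proved in the next section.

\section{Potential theorem for dual hypergraphs}
\label{sP}
\subsection{Summary}
Fix a tight form $g$ and payoffs $u,w$, and set $d=u-w$. Fix a linear order $<$ on $\Omega$ along which $d$ does not decrease. For $Z\subseteq\Omega$ we write $Z_{\ge z}=\{z'\in Z\mid z'\ge z\}$, and similarly $Z_{>z}$, $Z_{\le z}$, $Z_{<z}$.

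We solve the zero-sum game in which Alice maximizes $d$ and take the outcome of its saddle point. We declare this outcome an outright win for one of the players, solve the game again, and so on. This produces a binary tree. The value rises when an outcome is given to Alice and falls when it is given to Bob. The potential of an outcome is its average payoff $(u+w)/2$ minus half of the least total variation of the value needed to reach it. The splitting of a game into the parts $u+w$ and $u-w$ is familiar from cooperative theory; see, for example, \cite{KK13}.

\subsection{The pivot tree}
A \emph{node} is a pair $v=(S,T)$ of disjoint subsets of $\Omega$ such that $S$ is not A-winning and $T$ is not B-winning. Let $Z=\Omega\setminus(S\cup T)$. By \eqref{e-tight}, the set $S\cup Z$ is A-winning; in particular, $Z\ne\emptyset$. The \emph{pivot} of $v$ is
\[
\pi(v)=\max\{z\in Z\mid S\cup Z_{\ge z}\text{ is A-winning}\}.
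\]
If $S\cup\{\pi(v)\}$ is not A-winning, then $(S\cup\{\pi(v)\},T)$ is a node, called the \emph{A-child} of $v$. If $T\cup\{\pi(v)\}$ is not B-winning, then $(S,T\cup\{\pi(v)\})$ is a node, called the \emph{B-child} of $v$.

The \emph{pivot tree} $\cT$ consists of the root $(\emptyset,\emptyset)$ and all its descendants. A path from the root has at most $p$ nodes. For a node $(S,T)$ of $\cT$, every element of $S\cup T$ is the pivot of one of its ancestors.

The \emph{A-chain} of $v$ consists of $v$, its A-child, the A-child of the latter, and so on, for as long as these exist. The \emph{B-chain} is defined in the same way. For $v=(S,T)$, let $\widehat S(v)$ be the union of $S$ with the pivots of the A-chain of $v$, and let $\widehat T(v)$ be the union of $T$ with the pivots of its B-chain.

\begin{proposition}
\label{p-chain}
The pivot of the A-child of $v$ is greater than $\pi(v)$, and the pivot of the B-child is smaller than $\pi(v)$. Furthermore, $\widehat S(v)$ is A-winning, $\widehat T(v)$ is B-winning, and $\widehat S(v)\cap\widehat T(v)=\{\pi(v)\}$.
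\end{proposition}

\begin{proof}
Let $z=\pi(v)$. Suppose that the A-child exists. Then $S\cup\{z\}$ is not A-winning, while $S\cup\{z\}\cup Z_{>z}$ is. Hence $Z_{>z}\neq\emptyset$, and the pivot of the A-child is at least $\min Z_{>z}$. Suppose that the B-child exists. No set $S\cup Z_{\ge z'}$ with $z'\in Z_{>z}$ is A-winning, so the pivot of the B-child lies in $Z_{<z}$.

The A-chain ends exactly when adding the current pivot makes Alice's set A-winning. So $\widehat S(v)$ is A-winning, and similarly $\widehat T(v)$ is B-winning. Both sets contain $z$. By the first part, $\widehat S(v)\subseteq S\cup Z_{\ge z}$ and $\widehat T(v)\subseteq T\cup Z_{\le z}$, so they have no other common element.
\end{proof}

\begin{proposition}
\label{p-path}
For every $A\in\cA$ there is a path from the root of $\cT$ on which all elements of $A$ occur as pivots. The same holds for every $B\in\cB$.
\end{proposition}

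\begin{proof}
Start at the root. Go to the A-child if the current pivot is in $A$ and to the B-child otherwise, until the required child does not exist. Bob's set never meets $A$, so it never becomes B-winning. Thus, the walk stops at a node $v=(S,T)$ such that $S\cup\{\pi(v)\}$ is an A-winning subset of $A$. By minimality, this subset is $A$. For $B\in\cB$, exchange the roles of the players.
\end{proof}

We call this path \emph{the path of $A$} (or of $B$).

\subsection{Potential Theorem}
Give the arc from $v$ to its child $v'$ the length $|d(\pi(v'))-d(\pi(v))|$. On the path from the root to $v$, let $\ell_A(v)$ be the total length of the arcs leading to A-children and $\ell_B(v)$ the total length of the arcs leading to B-children. Set $\ell=\ell_A+\ell_B$. Denote the pivot of the root by $\omega_0$ and set $d_0=d(\omega_0)$. By Proposition \ref{p-chain},
\[
d(\pi(v))=d_0+\ell_A(v)-\ell_B(v).
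\]
Since $d=u-w$, the following three expressions are equal, where $z=\pi(v)$:
\begin{equation}
\label{e-Phi}
\Phi(v):=u(z)-\ell_A(v)=w(z)+d_0-\ell_B(v)=\tfrac12\bigl(u(z)+w(z)+d_0-\ell(v)\bigr).
\end{equation}

With the algorithm in mind, we state the theorem for a part of $\cT$. A \emph{subtree} is a non-empty set of nodes of $\cT$ that contains the ancestors of all its members.

\begin{theorem}
\label{t-pot}
Let $R$ be a subtree and let $D$ be the set of pivots of its nodes. For each $\omega\in D$, let $v_\omega$ minimize $\ell$ among the nodes of $R$ with pivot $\omega$. Suppose that both chains of every $v_\omega$ lie in $R$. Then $\varphi(\omega)=\Phi(v_\omega)$ is an outcome potential with domain $D$. Its supporting situations can be chosen simple and in minimal strategies.
\end{theorem}

\begin{proof}
By the last expression in \eqref{e-Phi},
\begin{equation}
\label{e-max}
\varphi(\pi(v))\ge\Phi(v)\quad\text{for all } v\in R .
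\end{equation}
Fix $\omega\in D$ and let $v_\omega=(S,T)$. By Proposition \ref{p-chain}, there are minimal strategies $x_\omega$ and $y_\omega$ with $g(x_\omega)\subseteq\widehat S(v_\omega)$ and $g(y_\omega)\subseteq\widehat T(v_\omega)$, and they form a simple situation with outcome $\omega$.

Let $z\in\widehat T(v_\omega)$. If $z\in T$, then $z$ is the pivot of an ancestor $v$ of $v_\omega$, and $\ell_A(v)\le\ell_A(v_\omega)$. Otherwise $z$ is the pivot of a node $v$ on the B-chain of $v_\omega$, and $\ell_A(v)=\ell_A(v_\omega)$. In both cases $v\in R$. Hence $z\in D$ and, by \eqref{e-max} and \eqref{e-Phi},
\[
\varphi(z)\ge u(z)-\ell_A(v)\ge u(z)-\ell_A(v_\omega)=u(z)-u(\omega)+\varphi(\omega).
\]
Likewise, every $z\in\widehat S(v_\omega)$ is the pivot of a node $v\in R$ that is an ancestor of $v_\omega$ or lies on its A-chain. Then $z\in D$ and $\ell_B(v)\le\ell_B(v_\omega)$, so
\[
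\varphi(z)\ge w(z)+d_0-\ell_B(v)\ge w(z)+d_0-\ell_B(v_\omega)=w(z)-w(\omega)+\varphi(\omega).
\]
These are the inequalities \eqref{e-pot}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t-main}]
Apply Theorem \ref{t-pot} with $R=\cT$. Each $\omega\in D$ lies in the support of the minimal strategy $x_\omega$, so $D\subseteq\Omega^*$. By Proposition \ref{p-path}, $\Omega^*\subseteq D$. Thus (i) implies (iv).
\end{proof}

The potential obtained in this proof is
\begin{equation}
\label{e-formula}
\varphi(\omega)=\tfrac12\bigl(u(\omega)+w(\omega)+d_0-\dist(\omega)\bigr),
\end{equation}
where $\dist(\omega)$ is the distance in $\cT$ from the root to the nearest node with pivot $\omega$.

For example, consider the reduced tight form
\[
\begin{array}{|c|c|c|}
\hline 1&2&2\\ \hline 3&2&2\\ \hline 3&3&4\\ \hline
\end{array}
\]
with any payoffs such that $d(z)=z$. The pivot tree has two branches, with pivots $3,4,2$ and $3,1,2$. Hence $\dist=(2,3,0,1)$ and $\varphi=u-(0,1,0,1)$. The modified payoffs are $u-\varphi=(0,1,0,1)$ and $w-\varphi=(-1,-1,-3,-3)$. For them, each of the four outcomes is realized by a NE in a corner of the table.

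\begin{remark}
By \eqref{e-Phi}, we have $u\ge\varphi$ and $w+d_0\ge\varphi$ on $D$, with equalities at $\omega_0$. So a maximum of $\varphi$ gives a NE that both players like at least as much as $\omega_0$, the saddle point outcome for the payoff $u-w$.
\end{remark}

\section{Computing outcome potentials in polynomial time}
\label{sA}
Let $g$ be given by an oracle $\cO$ that meets the three requirements of \cite{GN23}:
\begin{enumerate}[(I)]
\item the set $\Omega$ is listed explicitly;
\item $g$ is tight;
\item for any $\pm1$ game, one call returns the winner and a winning strategy, in time polynomial in the size of $\cO$.
\end{enumerate}
Thus, one call tests whether a set is A-winning or B-winning. The number of strategies may be exponential. We assume $p\ge2$.

\begin{theorem}
\label{t-alg}
Suppose we are given an oracle satisfying (I, II, III), payoffs $u$ and $w$, and a list of $k\ge0$ edges of $\cA$ or $\cB$. Then an outcome potential whose domain contains these edges can be computed, together with simple supporting situations in minimal strategies, by $O((p+k)\,p\log p)$ oracle calls. The number of additions, subtractions and comparisons is polynomial in $p+k$.
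\end{theorem}

\begin{proof}
We grow a subtree $R$ in the manner of Dijkstra's algorithm \cite{Dij59}. Initially, $R$ consists of the root and the paths of the $k$ edges, and no outcome is marked. While $R$ has a node with an unmarked pivot, choose such a node $v$ with the least $\ell(v)$. Mark $\omega=\pi(v)$, set $v_\omega=v$, and add both chains of $v$ to $R$. There are at most $p$ iterations.

Consider the iteration in which $v_\omega$ is chosen. At its beginning, all nodes of $R$ with unmarked pivots have $\ell\ge\ell(v_\omega)$. An iteration adds only descendants of the chosen node, and arc lengths are non-negative. By induction, all nodes chosen or added from this moment on have $\ell\ge\ell(v_\omega)$. Hence $v_\omega$ minimizes $\ell$ among the nodes with pivot $\omega$ in the final subtree $R$, and Theorem \ref{t-pot} applies. By Proposition \ref{p-path}, the domain contains the given edges.

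The final subtree has $O((p+k)p)$ nodes. Each pivot is found by binary search with $O(\log p)$ calls, and two more calls decide which children exist. To obtain $x_\omega$, scan $\widehat S(v_\omega)$ and delete each element whose removal leaves the set A-winning. What remains is an edge, and the oracle returns a strategy with this support. The strategy $y_\omega$ is obtained in the same way. This takes $O(p)$ calls per outcome.
\end{proof}

\begin{remark}
The domain is all of $\Omega^*$ if the given edges cover $\Omega^*$. Without such a list, one cannot find $\Omega^*$ by asking for the winners of polynomially many games. Let $\cA$ consist of all $(m+1)$-subsets of a $2m$-set $M$, and let $z\notin M$. Adding an edge $M'\cup\{z\}$, where $M'$ is an $m$-subset of $M$, makes $z$ essential. Yet it changes the winner of only one $\pm1$ game, and there are $\binom{2m}{m}$ choices of $M'$.
\end{remark}

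\section{Nash equilibria in $n$-person games composed of tight game forms}
\label{sN}
\subsection{Networks of tight games}
Let $I$ be a finite set of players and $E$ a finite set of bilateral games. Each $e\in E$ is played by two distinct players and has a tight game form $g_e$, with outcomes $\Omega_e$ and essential outcomes $\Omega_e^*$. The multigraph $(I,E)$ is arbitrary. Let $E_i$ be the set of games in which $i$ takes part. A strategy of $i$ consists of one strategy in each $e\in E_i$, and a deviation may change all of them at once.

A situation produces a vector of outcomes $\omega=(\omega_e)_{e\in E}$. Player $i$ receives
\[
U_i(\omega)=\sum_{e\in E_i}u_{i,e}(\omega_e)+V_i(\omega).
\]
The functions $u_{i,e}$ are arbitrary. We assume that the interaction terms $V_i$ are of \emph{exact potential type}: there is a function $V$ such that
\begin{equation}
\label{e-V}
V_i(z)-V_i(\omega)=V(z)-V(\omega)\quad\text{whenever } z_e=\omega_e \text{ for all } e\notin E_i .
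\end{equation}
For instance, all $V_i$ may be equal to one arbitrary function.

Finally, let $F\subseteq\prod_e\Omega_e$ be a set of feasible vectors. An \emph{$F$-equilibrium} is a situation with outcome in $F$ from which no player has a profitable deviation with outcome in $F$. If all vectors are feasible, this is a NE.

\begin{theorem}
\label{t-net}
If all forms $g_e$ are tight and \eqref{e-V} holds, then the game has a NE in pure strategies. More generally, it has an $F$-equilibrium for every set $F$ that meets $\prod_e\Omega_e^*$.
\end{theorem}

\begin{proof}
For a game $e$ played by $i$ and $j$, let $\varphi_e$ be an outcome potential of $(g_e;u_{i,e},u_{j,e})$ with domain $\Omega_e^*$. Choose $\omega\in F\cap\prod_e\Omega_e^*$ that maximizes
\[
\Psi(\omega)=V(\omega)+\sum_{e\in E}\varphi_e(\omega_e).
\]
In each game $e$, let the players use the supporting situation of $\omega_e$. Suppose that player $i$ deviates and obtains $z\in F$. For $e\notin E_i$ we have $z_e=\omega_e$. For $e\in E_i$, the outcome $z_e$ lies in the support of the partner's strategy, so it is essential and \eqref{e-pot} applies. Adding these inequalities to \eqref{e-V}, we get
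\[
U_i(z)-U_i(\omega)\le\Psi(z)-\Psi(\omega)\le0. \qedhere
\]
\end{proof}

For example, take a congestion game \cite{Ros73} and replace each player by a couple. The couple chooses its set of resources through any tight game form. Both partners pay the congestion cost of this set, and each has an arbitrary private payoff from it. Condition \eqref{e-V} holds with $-V$ equal to Rosenthal's potential, so a pure NE exists. One couple without congestion costs gives Gurvich's existence theorem. If one partner in each couple is a dictator and there are no private payoffs, we get Rosenthal's.

\begin{remark}
\label{r-sharp}
None of the three assumptions can be dropped. Tightness is needed already for $|E|=1$, by Theorem \ref{t-main}. Without \eqref{e-V}, any bimatrix game can be composed of two forms, one dictated by Alice and the other by Bob. Finally, the form
\[
\begin{array}{|c|c|c|}
\hline a&b&c\\ \hline b&a&c\\ \hline c&c&c\\ \hline
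\end{array}
\]
is tight and has $\Omega^*=\{c\}$. If Alice prefers $a$ to $b$ and Bob prefers $b$ to $a$, there is no $\{a,b\}$-equilibrium.
\end{remark}

\subsection{Stable matching games}
In the model of Garrido-Lucero and Laraki \cite{GL20}, a two-person game is assigned to each pair of a man and a woman, and every agent has a payoff for staying single. A \emph{profile} consists of a matching and a situation in the game of each matched couple. It is \emph{externally stable} if nobody gets less than when single, and no man and woman who are not matched to each other have an outcome in their game that is strictly better for both. An externally stable profile is \emph{internally stable} if every profitable deviation of an agent within his or her couple destroys external stability.

In \cite{GL20}, profiles with both properties are obtained for constant-sum, strictly competitive, potential, and infinitely repeated games. The difficulty is that a change within one couple alters the constraints of all the others. Theorem \ref{t-net} allows any such dependence.

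\begin{corollary}
Suppose that, in a finite matching game, each pair has a tight game form in which all outcomes are essential. Then, for arbitrary payoffs, there is an externally and internally stable profile in pure strategies.
\end{corollary}

\begin{proof}
Form a bipartite multigraph on the agents, with one edge for each outcome that both members of the pair like at least as much as staying single. Break ties arbitrarily and run the deferred acceptance algorithm \cite{GS62}, with the men proposing edges. We get a matching, and an outcome for each couple, that are externally stable.

Fix this matching. External stability depends only on the outcomes of the couples. Let $F$ be the non-empty set of outcome vectors for which it holds, and apply Theorem \ref{t-net} with all $V_i=0$.
\end{proof}

\section{Improvement paths in games with tight game forms}
\label{sW}
\subsection{Summary}
An \emph{improvement} is a change of strategy by one player that strictly increases his or her payoff. It is a \emph{best response move} if the new strategy is a best response. A game is \emph{weakly acyclic} if from every situation some path of improvements leads to a NE. If best response moves suffice, it is \emph{weakly acyclic under best responses} \cite{You93}. In such games, random moves of the corresponding kind reach a NE with probability one.

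A \emph{semi-potential} \cite{Kuk02,LRP20} is a set of improvements, called \emph{admissible}, with two properties. Admissible improvements form no cycle. Whenever a player can improve from a situation to an outcome $z$, he or she can do so by an admissible improvement. Thus, the players remain free to choose any better outcome; only the strategy that realizes it is prescribed.

An outcome potential does not provide these paths, since passing from one supporting situation to another may change both strategies. Indeed, take the game of Remark \ref{r-sharp} with $c$ worst for both players. No improvement leaves its upper left $2\times2$ corner; a similar example appears in \cite{LR14b}. This obstacle is caused by the non-minimal strategies.

\begin{theorem}
\label{t-dyn}
For a reduced two-person game form $g$, the following are equivalent:
\begin{enumerate}[(i)]
\item $g$ is tight;
\item every game $(g;u,w)$ is weakly acyclic;
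\item every game $(g;u,w)$ has a semi-potential;
\item in every game $(g;u,w)$, a NE can be reached from every situation by at most $2p+2$ best response moves.
\end{enumerate}
\end{theorem}

Each of (iii) and (iv) implies (ii). Property (ii) implies Nash-solvability and hence (i). In the next two subsections, $g$ is reduced and tight, and we prove (iii) and (iv). We describe strategies by their supports, which are edges. If several strategies have the prescribed support, any of them may be used.

\subsection{Lexicographic responses and a semi-potential}
Let $<$ now be any linear order on $\Omega$. For distinct $P,Q\subseteq\Omega$, we say that $P$ is \emph{safer} than $Q$ if the least element of their symmetric difference lies in $Q$. We say that $P$ is \emph{lower} than $Q$ if the greatest element of the symmetric difference lies in $Q$. Both relations are linear orders on subsets.

The first order is the one used in \cite{LR14,GN23}. The idea of making Alice's strategy safer step by step goes back to \cite{Gur75,Gur89}. We need each step to be a move to an outcome of the player's own choice, and the second order ensures this.

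For $a\in B\in\cB$, let $\alpha(B,a)$ be the safest edge $A\in\cA$ with $A\cap B=\{a\}$. For $b\in A\in\cA$, let $\beta(A,b)$ be the lowest edge $B\in\cB$ with $A\cap B=\{b\}$. Both exist by \eqref{e-simple}.

\begin{proposition}
\label{p-exch}
Let $B=\beta(A,b)$ and $a\in B\setminus\{b\}$. Then the set
\[
C(A,B,a)=\bigl((A\cup\Omega_{\ge a})\setminus B\bigr)\cup\{a\}
\]
is A-winning. Every edge of $\cA$ contained in it meets $B$ exactly in $a$.
\end{proposition}

\begin{proof}
The complement of this set is $(B\setminus\{a\})\cup(\Omega_{<a}\setminus A)$. Suppose that it contains an edge $B'\in\cB$. Then $B'\cap A\subseteq\{b\}$, so $B'\cap A=\{b\}$. Furthermore, $a\in B\setminus B'$ and $B'\setminus B\subseteq\Omega_{<a}$. So $B'$ is lower than $B$, which contradicts the choice of $B$. The first claim now follows from \eqref{e-tight}. The second holds because $C(A,B,a)\cap B=\{a\}$.
\end{proof}

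\begin{proof}[Proof of (iii) in Theorem \ref{t-dyn}]
Choose $<$ so that $u$ does not decrease along it. An improvement of Alice against $B$ to an outcome $a$ is admissible if she plays $\alpha(B,a)$. An improvement of Bob against $A$ to an outcome $b$ is admissible if he plays $\beta(A,b)$. We only have to exclude cycles.

A cycle of improvements contains moves of both players. Consider a maximal run of Alice's moves in an admissible cycle. It follows a move of Bob, so it starts at $(A,B)$ with $B=\beta(A,b)$, where $b$ is the current outcome. It ends with Alice playing $\alpha(B,a)$, where $u(a)>u(b)$ and hence $a>b$.

Take an edge $A'\subseteq C(A,B,a)$. We have $b\in A\setminus A'$ and $A'\setminus A\subseteq\Omega_{\ge a}$, so $A'$ is safer than $A$. Since $A'\cap B=\{a\}$, the edge $\alpha(B,a)$ is equal to $A'$ or safer still. Thus, every run of Alice's moves makes her support strictly safer, while Bob's moves do not change it. This is impossible in a cycle.
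\end{proof}

\subsection{Short best response paths}
Assume first that $u$ and $w$ have no ties. Let $r(z)\in\{1,\dots,p\}$ be the rank of $z$ for Alice, with $r=p$ for her best outcome. On a path of best response moves the players alternate. The mover demands his or her best outcome in the support of the opponent, and it remains to choose a strategy that realizes this outcome.

The following rule makes the choice. It keeps an integer counter $h(z)$ for each outcome. The current order $<$ sorts $\Omega$ by $h$, with ties resolved by a fixed enumeration. Let $(A,B)$ be the current pair of supports.

\begin{enumerate}[(a)]
\item If Bob demands $b$, he plays $\beta(A,b)$.
\item If Alice demands $a$ on the very first move of the path, she plays $\alpha(B,a)$.
\item If Alice demands $a$ after a move of Bob, she plays the safest edge contained in $C(A,B,a)$. After that, $h(z)$ is replaced by $\min\{h(z),h(a)-1\}$ for every $z\in B\setminus\{a\}$.
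\end{enumerate}

The order does not change between Bob's move and Alice's choice in (c). So the rule is well defined, by Proposition \ref{p-exch}.

\begin{theorem}
\label{t-rule}
Let $g$ be reduced and tight and let $u,w$ have no ties. Start from any situation and make best response moves according to (a, b, c). If initially $h\equiv p$, so that the rule uses neither payoff, then a NE is reached after at most $p^2+p+2$ moves. If initially $h=r$, then a NE is reached after at most $2p+2$ moves. Given the two initial supports, each move is computed by $O(p)$ calls to an oracle satisfying (I, II, III).
\end{theorem}

\begin{proof}
The inequality $h\ge r$ is preserved. Indeed, in (c) the outcome $a$ is Alice's best in $B$, so $r(z)\le r(a)-1\le h(a)-1$ for $z\in B\setminus\{a\}$.

Call an element $z$ of Alice's current support $A$ \emph{covered} if there is an edge $B_z\in\cB$ with $A\cap B_z=\{z\}$ and $B_z\subseteq\Omega_{\le z}$ in the current order. Let $K$ be the set of elements of $A$ that are not covered. Bob's moves change neither $K$ nor $h$. We show that each move of type (c) decreases the non-negative integer
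\begin{equation}
\label{e-count}
|K|+\sum_{z\in\Omega}\bigl(h(z)-r(z)\bigr).
\end{equation}

Let $B=\beta(A,b)$ and $C=C(A,B,a)$, and let $A'$ be Alice's new support. Note that $b\notin A'$. Below, $<$ means the order before the update. The update lowers only counters of elements of $B\setminus\{a\}$, and these are outside $A'$. Hence an outcome that precedes some $z\in A'$ still precedes it after the update. We claim that the new set $K'$ is contained in $K\setminus\{b\}$. Take $z\in A'$.

\smallskip
\emph{Case 1: $z<a$.} Since $C_{<a}\subseteq A\setminus\{b\}$, we have $z\in A\setminus\{b\}$. Suppose that $z$ was covered by $B_z$. Then $B_z\cap A'\subseteq C_{<a}\subseteq A$, so $B_z\cap A'=\{z\}$, and $z$ remains covered.

\smallskip
\emph{Case 2: $z\ge a$.} The set $A'_{<z}\cup C_{>z}$ is not A-winning, since an edge inside it would be contained in $C$ and safer than $A'$. By \eqref{e-tight}, there is an edge $B_z\in\cB$ with
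\[
B_z\subseteq(\Omega_{<z}\setminus A')\cup\{z\}\cup(\Omega_{>z}\setminus C).
\]
It meets $A'$ exactly in $z$, because $A'\subseteq C$. Moreover, $\Omega_{>z}\setminus C\subseteq B\setminus\{a\}$. After the update, all elements of the latter set precede $a$, and hence precede $z$. So $z$ is covered after the update.

\smallskip
This proves the claim. If $b\in K$, then $|K|$ decreases. If $b\notin K$, then some edge contained in $\Omega_{\le b}$ meets $A$ exactly in $b$. The lowest edge $B=\beta(A,b)$ is then contained in $\Omega_{\le b}$ too. So $a<b$ and $h(a)\le h(b)$, and the update decreases $h(b)$. In both cases \eqref{e-count} decreases.

If \eqref{e-count} is at most $L$ at Bob's first move, then there are at most $L$ moves of type (c), at most $L+1$ of type (a), and at most one of type (b). We can take $L=p+p(p-1)/2$ for $h\equiv p$, and $L=p$ for $h=r$. This gives both bounds.

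Finally, the safest edge inside an A-winning set is found by scanning the set upwards and deleting each element whose removal leaves it A-winning. The edge $\beta(A,b)$ is found by the analogous downward scan of $(\Omega\setminus A)\cup\{b\}$. Each scan takes at most $p$ calls, and one more call returns the strategy.
\end{proof}

\begin{proof}[Proof of (iv) in Theorem \ref{t-dyn}]
Break the ties in $u$ and $w$ by small perturbations. Follow the path of Theorem \ref{t-rule} for the perturbed game, beginning with a player who can improve in the original game. Stop at the first NE of the original game. This happens no later than the end of the path, because every NE of the perturbed game is a NE of the original one. After each move the mover is playing a best response in both games. So, until we stop, the next mover can improve in the original game, and the next move is a best response move in it.
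\end{proof}

The same argument extends the bound $p^2+p+2$ to payoffs with ties, provided each player resolves ties between outcomes by a fixed order.

\begin{remark}
The linear bound is optimal up to a constant factor. Consider a centipede with outcomes $1,\dots,p$, in which Alice may stop at the odd stages $k<p$ and Bob at the even ones. Let outcome $k$ pay $k+2$ to the player of its parity and $k$ to the other. If initially nobody stops, each best response move lowers the outcome by one, and $p-1$ moves are needed.

For arbitrary admissible improvements we have proved termination only. We do not know whether some semi-potential always has paths of polynomial length, as is the case in game trees \cite{LRP20}.
\end{remark}

\subsection{Weak acyclicity of non-reduced game forms is hard to recognize}
Tightness of an explicit table can be tested in quasi-polynomial time \cite{FK96}. By Theorem \ref{t-dyn}, so can weak acyclicity of a reduced form. A similar test for all forms is unlikely to exist.

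\begin{theorem}
\label{t-hard}
Given the table of a two-person game form $g$, it is coNP-complete to decide whether all games $(g;u,w)$ are weakly acyclic. The same holds for weak acyclicity under best responses. Both problems remain coNP-hard for tight forms.
\end{theorem}

\begin{proof}
A negative answer is certified by payoffs with values in $\{1,\dots,p\}$, since reachability in the table can be checked in polynomial time.

For hardness, take a 3-CNF with $m\ge2$ clauses, indexed modulo $m$, and let $\lambda_{j,1},\lambda_{j,2},\lambda_{j,3}$ be the literals of clause $j$. The outcomes are $c$, $t$, and both literals of each variable. The columns are $y_0$ and $y_{j,k}$. The rows are $x_0$, $x_1$, $x^+_{j,k}$, and $x^-_{j,k}$. For all $j$ and $k=1,2,3$, set
\begin{align*}
g(x^+_{j,k},y_{j,k})&=\lambda_{j,k}, & g(x^+_{j,k},y_{j+1,1})&=t,\\
g(x^-_{j,k},y_{j,k})&=\neg\lambda_{j,k}, & g(x^-_{j,k},y_{j,k+1})&=t \quad\text{if } k<3,\\
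g(x_1,y_{j,k})&=t.
\end{align*}
All other entries are $c$. Row $x_0$ and column $y_0$ contain only $c$, so $g$ is tight.

\smallskip
Suppose that the CNF has a satisfying assignment. Let $u$ be $2$ on the true literals, $1$ on $t$, and $0$ elsewhere. Let $w$ be $2$ on $t$, $1$ on all literals, and $0$ on $c$. Start at an entry $t$ of column $y_{1,1}$. At an entry $t$ of column $y_{j,k}$, the only improvement is Alice's move to the true literal of this column. After it, the only possible improvement is Bob's move to the entry $t$ of the new row. Such an entry is missing only in the rows $x^-_{j,3}$. The path enters one of them only if all three literals of clause $j$ are false, which does not happen. So the path is forced and infinite, and the game is not weakly acyclic.

\smallskip
Conversely, suppose that, for some payoffs, no path of best response moves from some situation reaches a NE. Then every such path can be continued forever, with the players alternating. The outcome $c$ is never a best one for the mover, since a move to $x_0$ or $y_0$ would give a NE. Similarly, $t$ is never a best outcome for Alice when she moves. Otherwise she could move to $x_1$, which either gives a NE or lets Bob reach one by moving to $y_0$.

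Thus, Alice always moves to a literal, and Bob then moves to $t$. For each variable, declare true the literal with the larger value of $u$, resolving a tie arbitrarily. Let Alice always move to the true literal of her column; this is a best response. The resulting infinite path visits the clauses cyclically, and it leaves clause $j$ through a row $x^+_{j,k}$. Then $\lambda_{j,k}$ is true. Hence the CNF is satisfiable.

Weak acyclicity under best responses implies weak acyclicity. Therefore each of the two properties holds for all games on $g$ if and only if the CNF is unsatisfiable.
\end{proof}

\section{Examples of oracles}
\label{sE}
\subsection{Summary}
Requirements (I, II, III) are verified in \cite{GN23} for deterministic graphical game structures, Jordan games, monotone bargaining schemes, and veto voting schemes. Hence all four have outcome potentials, these can be computed by Theorem \ref{t-alg}, and the four types can be mixed freely in Theorem \ref{t-net}. Below we indicate when the forms are reduced, so that Theorems \ref{t-dyn} and \ref{t-rule} apply as well.

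\subsection{Deterministic graphical game structures}
Here the players move a token in a digraph by stationary strategies. The outcome is the terminal, or the strongly connected component, in which the play ends up. These forms need not be reduced, and some of their outcomes may be inessential.

A tree with distinct outcomes at its leaves gives a reduced form. For trees, semi-potentials were found by Kukushkin \cite{Kuk02}, for any number of players. An outcome potential for trees can also be derived from the count of avoided outcomes in \cite{LRP20}. Those arguments rely on the tree structure, while ours use only duality.

\subsection{Jordan games and monotone bargaining schemes}
In a Jordan game, a square is partitioned into areas, with at most three meeting at a point. Alice chooses an inclusion-minimal set of areas joining the left and right sides, and Bob one joining the top and bottom. The outcome is one of their common areas. The chosen sets are the edges of two dual hypergraphs. By \eqref{e-simple}, they coincide with the supports, however the common area is selected. So the form is reduced.

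In monotone bargaining \cite{GK18}, Alice chooses a non-decreasing map $x:[m]\to[n]$ and Bob a non-decreasing map $y:[n]\to[m]$. The outcome is a pair $(i,j)$ with $x(i)=j$ and $y(j)=i$. The support of a strategy is its graph, so the form is reduced again. The graphs of Alice's $n$ constant maps cover all $mn$ outcomes. Thus, Theorem \ref{t-alg} computes a potential on the whole set of outcomes in polynomial time. Although the table may have exponential size, every situation is within $2mn+2$ best response moves of a NE.

\subsection{Veto voting schemes}
Let there be $p=\mu_A+\mu_B+1$ candidates, each eliminated by one veto. Alice vetoes $\mu_A$ distinct candidates, Bob vetoes $\mu_B$ distinct candidates, and one of the remaining candidates is elected. This form is reduced. The edges of $\cA$ are all sets of size $\mu_B+1$, and the edges of $\cB$ are all sets of size $\mu_A+1$.

Here the potential has a closed form. Sort the candidates by increasing $d=u-w$. Then $\omega_0$ is in position $\mu_A+1$. The A-chain of the root runs through all higher candidates, and its B-chain through all lower ones. Hence $\dist(z)\le|d(z)-d_0|$, and equality holds by the triangle inequality. Formula \eqref{e-formula} becomes
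\[
\varphi(z)=u(\omega_0)+\min\{u(z)-u(\omega_0),\; w(z)-w(\omega_0)\}.
\]
Up to a constant, this is the egalitarian criterion of bargaining theory \cite{Kal77} with disagreement outcome $\omega_0$. In particular, every candidate who maximizes the smaller of the two gains over $\omega_0$ is elected in a simple NE.

\end{document}
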